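\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{\textbf{Remark}}
\newenvironment{pf}{\par\noindent\textbf{\emph{Proof:}}\quad}{\hfill$\square$\par\smallskip}

\begin{document}

\title{A Short Proof of the Graph Conditions for Generic Detectability and
Isolability of Topology Failures in Networks of Identical Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits two theorems of Zhang, Xia, Zhang and Shang on networks of
identical linear subsystems whose links carry independent unknown scalar
weights. The first states that removing a set of links changes the measured
response to some initial state, for almost all weights, exactly when the
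distance from the ending nodes of these links to the sensors is smaller than a
transfer index of the subsystem. The second is the corresponding condition for
isolating a failure among given candidates. We prove both in full from one
finite identity, the noncommutative binomial expansion of the powers of the
lumped state matrix. Its terms have different degrees in the weights, so they
cannot cancel. This removes the transfer-function criterion, the construction
of special weights, the case analysis and the invertibility lemma of the
original proof. The same identity determines the exceptional weights, and shows
that a generically detectable failure is detectable for all positive weights.
\end{abstract}

\begin{IEEEkeywords}
Topology failure, generic detectability and isolability, networked system,
Hurwitz product, walk counting
\end{IEEEkeywords}

\section{Introduction}
Power grids, communication networks and vehicle formations are built from many
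interacting units, of which usually only a few are measured. When links or
nodes are lost, the operator must learn of the loss through those few sensors.
Before designing a detector, one therefore asks whether such a \emph{topology
failure} leaves any trace in the measurements, and whether different failures
leave different traces.

For known link weights, these questions have been studied from several sides.
In \cite{RP}, Rahimian and Preciado showed that a failed link produces a jump
in an output derivative whose order is governed by its distance to the sensor.
In \cite{BT}, Battistelli and Tesi analyzed link and node disconnections with
tools from switching systems, and Fattore and Valcher \cite{FaV} recently
characterized discernibility modulo synchronization. Gill and Li \cite{GL}
described all networks of scalar nodes that produce the same measurements. For
affine systems of which only the sparsity pattern is known, Ghosh \textsl{et
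al.} \cite{GKO} expressed fault detectability through walks in a graph.

In \cite{ZXZS}, Zhang \textsl{et al.} treated identical high-order subsystems
with known dynamics and independent unknown scalar link weights. Their main
theorem \cite[Thm.~2]{ZXZS} says that a failure is detectable for almost all
weights if and only if $d_{\min}<r_{\max}$. Here $d_{\min}$ is the distance
from the ending nodes of the failed links to the sensors, and $r_{\max}$
depends on the subsystem alone. A parallel condition characterizes isolability
\cite[Thm.~3]{ZXZS}.

The proof in \cite{ZXZS}, which is the only one we know of, takes several
steps. Detectability is converted into the nonvanishing of a network transfer
function, and is shown separately to be generic. The transfer function is
expanded in an infinite series, and weights supported on one shortest path and
one failed link are constructed. Two cases arise, according to whether that
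link closes a cycle. If it does, infinitely many terms may survive, and an
invertibility lemma is needed to exclude their cancellation.

Our observation is that the cancellation problem arises only because numbers
are substituted for the weights. If the weights remain variables, walks of
different lengths contribute monomials of different degrees. For the model of
\cite{ZXZS}, this leads to two contributions.

1) We give a short self-contained proof of both theorems, including the
assertion that each property holds for almost all weights or for none. No
assumption is added and no result of \cite{ZXZS} is used.

2) As a by-product, we describe exactly the weights at which detectability or
isolability is lost. For detectability, positive weights are never exceptional.

Section II recalls the model. Section III derives the expansion, and Section IV
reads the two theorems off it. Section V, which the main proof does not need,
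treats exceptional weights. An example and conclusions follow in Sections VI
and VII.

\emph{Notations:} The symbol $\otimes$ is the Kronecker product, $[M]_{uv}$ is
the $(u,v)$ entry of $M$, and $\|M\|$ is its spectral norm. The indices $k$ and
$m$ are nonnegative integers. We write $F\equiv0$ when every entry of a matrix
function $F$ vanishes identically, and we set $\min\emptyset=\infty$.

\section{Problem Formulation and Preliminaries}
\subsection{Preliminaries}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph on
$\mathcal V=\{1,\dots,N\}$, with self-loops allowed. The link $(j,i)$ runs from
$j$ to its \emph{ending node} $i$ and carries a variable weight $w_{ij}$. Put
$w_{ij}=0$ for $(j,i)\notin\mathcal E$, and call $W=[w_{ij}]$ the adjacency
matrix. A \emph{weight realization} is a point of $\mathbb R^{|\mathcal E|}$,
and ``almost all'' refers to Lebesgue measure on this space.

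A \emph{walk} of length $k$ is a sequence of $k$ links, each starting where the
previous one ends. Repetitions are allowed, and a single node is a walk of
length zero. The \emph{monomial} of a walk is the product of its weights. The
least length of a walk from $v$ to $u$ is $\mathrm{dist}(v,u,\mathcal G)$. We
use two standard facts.
\begin{itemize}
\item[(F1)] $[W^k]_{uv}$ is the sum of the monomials of all walks of length $k$
from $v$ to $u$.
\item[(F2)] The real zeros of a nonzero real polynomial form a set of measure
zero.
\end{itemize}

\subsection{Detectability and Isolability of Topology Failures}
The model and the definitions are those of \cite{ZXZS}. Node $i$ obeys
\begin{equation}\label{sys}
\dot x_i=Ax_i+\sum_{j=1}^N w_{ij}Hx_j,\qquad y_i=Cx_i,
\end{equation}
where $A,H\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{p\times n}$ are fixed
and arbitrary. (In \cite{ZXZS}, $H$ is written as a product $B\Gamma$.) Sensors
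record $y_i$ for $i\in\mathcal S\subseteq\mathcal V$. Let $S$ consist of the
rows of $I_N$ indexed by $\mathcal S$. With an $N\times N$ matrix $M$ in the
role of $W$, the measured response to $x_0\in\mathbb R^{Nn}$ is
\begin{align*}
y(x_0,M,t)&=(S\otimes C)\,e^{\Phi(M)t}x_0,\\
\Phi(M)&=I_N\otimes A+M\otimes H.
\end{align*}

\begin{definition}
Real $N\times N$ matrices $M$ and $\bar M$ are \emph{distinguishable} if
$y(x_0,M,t)\ne y(x_0,\bar M,t)$ for some $x_0$ and some $t\ge0$.
\end{definition}

A \emph{failure} is a set $\mathcal E_f\subseteq\mathcal E$ of removed links. A
node failure is the removal of all links at that node. Let $\bar W$ be $W$ with
the weights of $\mathcal E_f$ replaced by zero. For a \emph{failure set}
$\mathbb E=\{\mathcal E_1,\dots,\mathcal E_r\}$, put $\mathcal E_0=\emptyset$,
and let $W_i$ be the adjacency matrix of
$\mathcal G_i=(\mathcal V,\mathcal E\setminus\mathcal E_i)$, obtained from $W$
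in the same way.

\begin{definition}
At a given weight realization, $\mathcal E_f$ is \emph{detectable} if $W$ and
$\bar W$ are distinguishable, and $\mathbb E$ is \emph{isolable} if $W_i$ and
$W_j$ are distinguishable whenever $0\le i<j\le r$. Either property holds
\emph{generically} if it holds for almost all weight realizations.
\end{definition}

With $H_s(\lambda)=(\lambda I-A)^{-1}H$, the \emph{transfer index} is
\[
r_{\max}=\sup\{k: CH_s^k(\lambda)\not\equiv0\}.
\]
It may be infinite, and we set it to $-1$ in the trivial case $C=0$. Since
$CH_s^k\equiv0$ implies $CH_s^{k+1}\equiv0$, we have $CH_s^k\not\equiv0$
precisely for $k\le r_{\max}$.

\section{Algebraic Conditions and Genericity}
In this section, each Taylor coefficient of the output difference is split into
factors that depend only on the network or only on the subsystem.

Let $P_{m,k}$ be the sum of all products of $m$ factors, of which $k$ are $H$
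and the others are $A$. For instance, $P_{0,0}=I$ and
$P_{3,1}=A^2H+AHA+HA^2$, while $P_{m,k}=0$ for $k>m$. These are the classical
Hurwitz products, familiar from two-dimensional systems \cite{FoV}.

\begin{lemma}\label{expand}
Put $\Delta_k=S(M^k-\bar M^k)$. Then $M$ and $\bar M$ are distinguishable if
and only if
\begin{equation}\label{key}
D_m=\sum_{k=0}^m\Delta_k\otimes CP_{m,k}
\end{equation}
is nonzero for some $m$.
\end{lemma}
\begin{pf}
Multiplying out $(I_N\otimes A+M\otimes H)^m$ gives
$\Phi(M)^m=\sum_{k=0}^mM^k\otimes P_{m,k}$, and likewise for $\bar M$. Hence
$y(x_0,M,t)-y(x_0,\bar M,t)=\sum_{m}D_mx_0\,t^m/m!$.
\end{pf}

\begin{lemma}\label{index}
$CP_{m,k}\ne0$ for some $m$ if and only if $k\le r_{\max}$.
\end{lemma}
\begin{pf}
For $|\lambda|>\|A\|$, let
$R=(\lambda I-A)^{-1}=\sum_{a\ge0}\lambda^{-a-1}A^a$. Multiplying out
$(RH)^kR$ produces each product $A^{a_0}HA^{a_1}\cdots HA^{a_k}$ once, with
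coefficient $\lambda^{-m-1}$, where $m=k+a_0+\dots+a_k$ is its number of
factors. Thus
\[
CH_s^k(\lambda)\,R=\sum_{m}\lambda^{-m-1}CP_{m,k}.
\]
As $R$ is invertible, all coefficients on the right vanish if and only if the
rational matrix $CH_s^k$ is identically zero.
\end{pf}

Now let the weights vary. The next proposition is the step at which
cancellation is excluded.

\begin{proposition}\label{generic}
Let $M$ and $\bar M$ each be obtained from $W$ by replacing some weights
(possibly none) by zero. If $\Delta_k\not\equiv0$, as a polynomial matrix in
the weights, for some $k\le r_{\max}$, then $M$ and $\bar M$ are
distinguishable for almost all weight realizations. Otherwise they are
distinguishable for none.
\end{proposition}
\begin{pf}
If there is no such $k$, every term of \eqref{key} has a zero factor: the left
one for $k\le r_{\max}$, and the right one for $k>r_{\max}$ by
Lemma~\ref{index}. So all $D_m$ vanish.

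If there is such a $k$, choose $m$ with $CP_{m,k}\ne0$ by Lemma~\ref{index}.
The terms of \eqref{key} are homogeneous in the weights, of degrees
$0,1,\dots,m$ respectively. The part of $D_m$ of degree $k$ is therefore
$\Delta_k\otimes CP_{m,k}\not\equiv0$. By (F2), $D_m\ne0$ for almost all weight
realizations. In both cases Lemma~\ref{expand} gives the claim.
\end{pf}

\section{Graph-Theoretic Conditions for Generic Detectability and Isolability}
It remains to find the first $k$ with $\Delta_k\not\equiv0$, which is a
question about walks.

\subsection{Conditions for Generic Detectability}
Write $V_R(\mathcal F)$ for the set of ending nodes of a link set $\mathcal F$,
and let
\[
d_{\min}=\min_{v\in V_R(\mathcal E_f),\,u\in\mathcal S}
\mathrm{dist}(v,u,\mathcal G).
\]

\begin{theorem}[{\cite[Thm.~2 and Prop.~3]{ZXZS}}]\label{detect}
For system \eqref{sys}, a failure $\mathcal E_f$ is generically detectable if
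and only if\footnote{This is the inequality $d_{\min}\le r_{\max}-1$ of
\cite{ZXZS}, including the convention that it fails when both indices are
infinite.}
\begin{equation}\label{cond}
d_{\min}<r_{\max}.
\end{equation}
If \eqref{cond} fails, no weight realization makes $\mathcal E_f$ detectable.
\end{theorem}
\begin{pf}
Take $(M,\bar M)=(W,\bar W)$. By (F1), $[W^k-\bar W^k]_{uv}$ is the sum of the
monomials of those walks of length $k$ from $v$ to $u$ that contain a failed
link. All signs are positive, so $\Delta_k\not\equiv0$ exactly when some walk
of length $k$ contains a failed link and ends in $\mathcal S$. A shortest walk
of this kind is a failed link followed by a shortest walk to $\mathcal S$. It
has length $d_{\min}+1$, and there is none if $d_{\min}=\infty$. Now apply
Proposition~\ref{generic}.
\end{pf}

\subsection{Conditions for Generic Isolability}
Let $\mathcal E_{ij}$ be the symmetric difference of $\mathcal E_i$ and
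$\mathcal E_j$. It consists of the links that lie in exactly one of
$\mathcal G_i$ and $\mathcal G_j$. Define
\begin{align*}
d_{ij}&=\min_{v\in V_R(\mathcal E_{ij}),\,u\in\mathcal S}
\mathrm{dist}(v,u,\mathcal G_i),\\
d^{\mathbb E}_{\min}&=\max_{0\le i<j\le r}d_{ij}.
\end{align*}

\begin{proposition}[{\cite[Prop.~5]{ZXZS}}]\label{pair}
If $d_{ij}<r_{\max}$, then $W_i$ and $W_j$ are distinguishable for almost all
weight realizations. Otherwise they are distinguishable for none.
\end{proposition}
\begin{pf}
Take $(M,\bar M)=(W_i,W_j)$. Call a walk \emph{separating} if it ends in
$\mathcal S$ and lies in exactly one of $\mathcal G_i$ and $\mathcal G_j$. By
(F1), the entries of $\Delta_k$ are signed sums of the monomials of the
separating walks of length $k$. A monomial determines the links of its walk and
hence its sign, so these terms do not cancel. By Proposition~\ref{generic}, it
suffices to show that the least length of a separating walk is $d_{ij}+1$.

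A separating walk contains a link of $\mathcal E_{ij}$, and its part after the
last such link lies in both graphs. So its length is at least $d_{ij}+1$.

Conversely, if $d_{ij}<\infty$, take a shortest walk in $\mathcal G_i$ from
$V_R(\mathcal E_{ij})$ to $\mathcal S$. It contains no link of
$\mathcal E_{ij}$, since the part after such a link would be shorter. It
therefore lies in both graphs. Prefixing a link of $\mathcal E_{ij}$ that ends
at its first node gives a separating walk of length $d_{ij}+1$.
\end{pf}

\begin{theorem}[{\cite[Thm.~3 and Prop.~4]{ZXZS}}]\label{isolate}
For system \eqref{sys}, a failure set $\mathbb E$ is generically isolable if
and only if $d^{\mathbb E}_{\min}<r_{\max}$. If this inequality fails, no
weight realization makes $\mathbb E$ isolable.
\end{theorem}
\begin{pf}
Apply Proposition~\ref{pair} to each pair $i<j$. If the inequality holds,
isolability fails only on a finite union of sets of measure zero. If it does
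not, some pair is never distinguishable.
\end{pf}

\begin{remark}
The proof of both theorems is now complete. It shares with \cite{ZXZS} the
Taylor series of the output and the facts (F1) and (F2), which are customary
tools for structured systems \cite{Rei}. The separation of network and
subsystem factors also appears there, in the transfer-function series
$\sum_kSW^k(W-\bar W)\otimes CH_s^{k+1}(\lambda)$. The difference is that we
separate the factors in the finite sums \eqref{key} and compare degrees. Since
$D_m$ is a polynomial, this one comparison gives both sufficiency and
genericity. It replaces the Cayley--Hamilton reduction and transfer-function
criterion \cite[Thm.~1]{ZXZS}, the separate genericity argument
\cite[Prop.~3]{ZXZS}, the special weights with their two cases, and the
invertibility lemma with its singular value estimate \cite[Lem.~2]{ZXZS}.
\end{remark}

\section{Exceptional Weight Realizations}
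In this section the weights are fixed numbers. Degrees are then unavailable,
but \eqref{key} still decides distinguishability, because the first nonzero
$D_m$ consists of a single term.

\begin{proposition}\label{exact}
Real $N\times N$ matrices $M$ and $\bar M$ are distinguishable if and only if
$SM^k\ne S\bar M^k$ for some $k\le r_{\max}$.
\end{proposition}
\begin{pf}
\emph{Necessity:} If there is no such $k$, every term of \eqref{key} vanishes
by Lemma~\ref{index}.

\emph{Sufficiency:} Let $\ell\le r_{\max}$ be least with $\Delta_\ell\ne0$. By
Lemma~\ref{index}, there is a least $\mu$ with $CP_{\mu,\ell}\ne0$. For
$k>\ell$, cutting each product at its $(\ell+1)$th factor $H$ from the left
gives
\[
CP_{\mu,k}=\sum_{a=0}^{\mu-1}(CP_{a,\ell})\,H\,P_{\mu-1-a,\,k-\ell-1}=0.
\]
Hence $D_\mu=\Delta_\ell\otimes CP_{\mu,\ell}\ne0$, and Lemma~\ref{expand}
applies.
\end{pf}

Thus the exceptional weights in Theorems~\ref{detect} and~\ref{isolate} depend
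on $(A,H,C)$ only through $r_{\max}$.

\begin{corollary}\label{positive}
For system \eqref{sys}, a generically detectable failure is detectable whenever
all link weights are positive.
\end{corollary}
\begin{pf}
By Theorem~\ref{detect} and its proof, $d_{\min}+1\le r_{\max}$, and some entry
of $\Delta_{d_{\min}+1}$ is a nonempty sum of walk monomials. This entry is
positive, so Proposition~\ref{exact} applies.
\end{pf}

\begin{remark}
Looking at the term of lowest order is a known idea. Rahimian and Preciado
\cite[Thm.~1]{RP} computed such a term for a single failed link between
output-coupled subsystems. Van Waarde \textsl{et al.} \cite[proof of
Thm.~7]{WTC} used the linear independence of the powers of a nonzero strictly
proper scalar transfer function, and the proof of Proposition~\ref{exact} is a
time-domain matrix counterpart of their argument. For single integrators, the
proposition is contained in \cite[Thm.~1]{ZXZS} and \cite[Lem.~1]{GL}.
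\end{remark}

\section{An Example}
Take the subsystem of \cite[Ex.~2]{ZXZS}, with $C=[1,0,0]$ and
\[
A=\begin{bmatrix}1&-1&0\\0&2&0\\0&0&-1\end{bmatrix},\qquad
H=\begin{bmatrix}0&2&0\\0&0&1\\0&0&0\end{bmatrix}.
\]
Since $A$ is upper triangular and $H$ is strictly upper triangular,
$P_{m,3}=0$ for all $m$. Also $CP_{2,2}=CH^2=[0,0,2]$, so $r_{\max}=2$ by
Lemma~\ref{index}.

Connect four copies by the links $(4,2)$, $(4,3)$, $(2,1)$ and $(3,1)$, and let
$\mathcal S=\{1\}$. The two walks from node $4$ to node $1$ have monomials
$\alpha=w_{12}w_{24}$ and $\beta=w_{13}w_{34}$. The failure $\{(4,2),(4,3)\}$
has $d_{\min}=1$ and is generically detectable. Here $\Delta_1=0$ and
$\Delta_2=[0,0,0,\alpha+\beta]$, so it is detectable exactly when
$\alpha+\beta\ne0$.

Next let $\mathcal E_1=\{(4,2)\}$ and $\mathcal E_2=\{(4,3)\}$. For the pairs
$(0,1)$, $(0,2)$ and $(1,2)$ we again have $\Delta_1=0$, and the only possibly
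nonzero entry of $\Delta_2$ is $\alpha$, $\beta$ and $\beta-\alpha$,
respectively. So $\{\mathcal E_1,\mathcal E_2\}$ is isolable exactly when
$\alpha\beta(\beta-\alpha)\ne0$. It is generically isolable, but not isolable
for unit weights. Hence Corollary~\ref{positive} does not extend to
isolability.

\section{Conclusions}
For identical linear subsystems with independent scalar link weights, we have
derived the detectability and isolability conditions of Zhang \textsl{et al.}
from the finite expansion \eqref{key}. Its network factors first become nonzero
at a graph distance plus one, its subsystem factors vanish beyond the transfer
index, and its terms have distinct degrees. The same expansion identifies the
exceptional weights. The factorization in \eqref{key} relies on all nodes
sharing $(A,H,C)$, so heterogeneous networks would require a further argument.

\end{document}
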